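\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Aug-PDG: A Short Proof of Semi-Global Linear Convergence, with a Corrected Stepsize Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof that the augmented primal-dual gradient algorithm (Aug-PDG) for problems with convex inequality constraints converges semi-globally at a linear rate, a result stated by Meng and Li. The proof consists of three scalar inequalities and one completion of a square. The original statement needs a correction: in a planar example that satisfies all of its hypotheses, the iterates cycle. After one inequality is added to those hypotheses, the full conclusion is obtained, with the same prefactor and a rate at least as fast. The added inequality is not needed for affine constraints, and in the example it is necessary up to a numerical constant.
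\end{abstract}

\section{Introduction}
The subject of this paper is the program
\begin{align}
\min_{x\in\R^n}~f(x)\quad\text{s.t.}\quad g(x)\leq0,\label{prob}
\end{align}
in which $f$ is smooth and the components of $g=(g_1,\ldots,g_m)^\top$ are smooth and convex. Aug-PDG solves (\ref{prob}) by simultaneous gradient descent in $x$ and gradient ascent in the multiplier $\lambda$, applied to an augmented Lagrangian with a fixed stepsize.

In continuous time, Qu and Li \cite{QL} proved global exponential stability for strongly convex objectives and affine constraints of full row rank, using a quadratic Lyapunov function with a primal-dual cross term. Tang, Qu and Li \cite{TQL} extended their method to nonlinear constraints and obtained semi-global exponential stability. Meng and Li \cite[Theorem 1]{ML} stated the discrete-time result, with explicit bounds on the stepsize and the rate. Their argument encodes the nonlinearity in three state-dependent diagonal matrices. It then verifies a block matrix inequality through a Schur complement and a matrix lemma from \cite{QL}. For the algorithm without augmentation, semi-global results were obtained in \cite{BNP,LPAL} with non-quadratic Lyapunov functions.

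The proof given here uses the Lyapunov function of \cite{QL,TQL,ML} but none of that matrix analysis. The convex-concave estimate in \cite{TQL,ML} discards two nonnegative terms, namely the squared dual gradient and the linearization error of the constraints. If they are kept, then together with the growth of $f$ they absorb every error produced by the cross term. One completion of a square handles the discretization, and the constraint qualification is needed only for a two-line error bound.

Some of the ingredients are known. The two retained terms appear in the energy identity of Liu et al.\ \cite[Lemma 3.3]{LCXXS}, which is used there to prove convergence without a rate. The pattern of a descent inequality followed by an error bound appears in \cite[Section IV]{LH} for a different, continuous-time, dynamics with affine constraints. A descent inequality of similar shape for the non-augmented algorithm is \cite[Lemma 4.8]{LPAL}. The step that connects these ideas for Aug-PDG with nonlinear constraints is estimate (\ref{Eb}) below. No result of these papers is invoked in the proofs.

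Theorem 1 of \cite{ML} cannot be proved exactly as printed, because in that form it is false. Its conditions overlook that a large multiplier on a curved constraint makes the Lagrangian sharply curved in $x$. The theorem is proved here with all of its constants unchanged and with one further hypothesis, (\ref{extra}), which accounts for this effect.

Section \ref{sec2} recalls the algorithm and two elementary facts. Section \ref{sec3} states and proves the convergence results. Section \ref{sec4} gives the counterexample, and Section \ref{sec5} concludes.

{\em Notations.} The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm. Vector inequalities and the positive part $[\cdot]_+$ are understood entrywise, and $[m]:=\{1,\ldots,m\}$. For a vector or matrix $A$, the rows indexed by $\I$ form $A_{\I}$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz on $\R^n$.

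\section{Preliminaries}\label{sec2}
For a penalty parameter $\rho>0$, the augmented Lagrangian of (\ref{prob}) is
\begin{align*}
L(x,\lambda):=f(x)+\frac{\|[\rho g(x)+\lambda]_+\|^2-\|\lambda\|^2}{2\rho}.
\end{align*}
At a point $(x,\lambda)$, write $p:=[\rho g(x)+\lambda]_+$ and
\begin{align*}
G&:=\nabla_xL(x,\lambda)=\nabla f(x)+\sum_{i=1}^mp_i\nabla g_i(x),\\
H&:=\nabla_\lambda L(x,\lambda)=(p-\lambda)/\rho.
\end{align*}
A subscript $k$ on these vectors means evaluation at $(x_k,\lambda_k)$. Aug-PDG with stepsize $\alpha\in(0,\rho]$ starts from $x_0\in\R^n$, $\lambda_0\geq0$ and iterates
\begin{align}
x_{k+1}=x_k-\alpha G_k,\qquad\lambda_{k+1}=\lambda_k+\alpha H_k.\label{alg}
\end{align}

\begin{lemma}\label{lem1}
At every point, $H\geq g(x)$ and $p^\top H=p^\top g(x)$. Along (\ref{alg}), every $\lambda_k$ is nonnegative.
\end{lemma}

{\em Proof.} One has $p_i\geq\rho g_i(x)+\lambda_i$, with equality when $p_i>0$. This gives the first two claims. The last follows because $\lambda+\alpha H=(1-\alpha/\rho)\lambda+(\alpha/\rho)p$. \done

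The second fact is a textbook property of smooth convex functions.

\begin{lemma}[{\cite[Theorem 2.1.5]{Nes}}]\label{lem2}
If $\varphi$ is convex and $\ell$-smooth, then for all $x,y\in\R^n$ the number $r:=\varphi(y)-\varphi(x)-\nabla\varphi(x)^\top(y-x)$ is nonnegative and $\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\leq2\ell r$.
\end{lemma}

\section{Main Results}\label{sec3}
\subsection{Convergence Results}
The assumptions are those of \cite{ML}. Convexity of $f$ is not used.

\begin{assumption}\label{as1}
Problem (\ref{prob}) has a unique minimizer $x^*$, and the gradients $\nabla g_i(x^*)$ indexed by $\I:=\{i\in[m]\mid g_i(x^*)=0\}$ are linearly independent.
\end{assumption}

Let $J$ be the Jacobian of $g$ at $x^*$, let $s:=-g(x^*)\geq0$, and let $\I^c:=[m]\setminus\I$. Assumption \ref{as1} provides a unique multiplier $\lambda^*$ satisfying the Karush-Kuhn-Tucker conditions
\begin{align}
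\nabla f(x^*)+J^\top\lambda^*=0,\quad\lambda^*\geq0,\quad s^\top\lambda^*=0.\label{kkt}
\end{align}
It also gives $\kappa:=\lambda_{\min}(J_{\I}J_{\I}^\top)>0$.

\begin{assumption}\label{as2}
There is $\mu>0$ such that, for all $x\in\R^n$,
\begin{align*}
(\nabla f(x)-\nabla f(x^*))^\top(x-x^*)\geq\mu\|x-x^*\|^2.
\end{align*}
\end{assumption}

\begin{assumption}\label{as3}
The function $f$ is $l$-smooth. Each $g_i$ is $L_{gi}$-smooth and satisfies $\|\nabla g_i\|\leq B_{gi}$ on $\R^n$, where $L_{gi}\geq0$ and $B_{gi}>0$.
\end{assumption}

Put $L_g:=(\sum_iL_{gi}^2)^{1/2}$ and $B_g:=(\sum_iB_{gi}^2)^{1/2}$. If $\I$ is empty, set $\kappa:=B_g^2$. In all cases,
\begin{align}
\mu\leq l,\qquad\|J\|\leq B_g,\qquad\kappa\leq B_g^2.\label{triv}
\end{align}
Let $d_0$ be the distance from $(x_0,\lambda_0)$ to $(x^*,\lambda^*)$. For $R>0$ and $0<\delta<B_g^{-1}$, define
\begin{align*}
\pi_R:=\max_{i\in\I^c}\Big[1-\frac{\rho s_i}{R}\Big]_+^2<1,\qquad C:=\frac{1+\delta\|J\|}{1-\delta\|J\|},
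\end{align*}
with $\pi_R:=0$ if $\I^c$ is empty. The quantity $\pi_R$ goes back to \cite{TQL}. The number $C$ is the prefactor of \cite{ML}, that is, the ratio of the extreme eigenvalues $1\pm\delta\|J\|$ of the quadratic form
\begin{align}
V(u,v):=\|u\|^2+\|v\|^2+2\delta v^\top Ju.\label{V}
\end{align}

\begin{theorem}\label{thm1}
Let Assumptions \ref{as1}--\ref{as3} hold, let $R>0$, and let $0<\alpha\leq\delta/2$, where
\begin{subequations}\label{cond}
\begin{align}
\delta(3l^2+B_g^2)&\leq\mu,\label{ca}\\
3\delta L_g(\|\lambda^*\|+R)&\leq1,\label{cb}\\
\delta(2+3\rho^2B_g^2)&\leq\rho,\label{cc}\\
2\delta\rho B_g^2&\leq1-\pi_R.\label{cd}
\end{align}
\end{subequations}
Then $C\leq2$ and $\gamma:=\kappa\delta\alpha/4\in(0,1)$. If $\sqrt Cd_0\leq R$, the iterates (\ref{alg}) satisfy, for all $k\geq0$,
\begin{align}
\|x_k-x^*\|^2+\|\lambda_k-\lambda^*\|^2\leq C(1-\gamma)^kd_0^2.\label{rate}
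\end{align}
\end{theorem}

\begin{remark}\label{rem1}
Conditions (\ref{cond}) hold for all small $\delta>0$. Given $h>0$, the choice $R=\sqrt2h$ yields one stepsize and one rate for all initial points with $d_0\leq h$, which is semi-global linear convergence. The admissible stepsize does not involve $\kappa$, and it can be taken of order $1/h$ as $h\to\infty$.
\end{remark}

Theorem \ref{thm1} contains the corrected form of the result in \cite{ML}. To state it, let $d_0>0$, let $\pi^*$ be the value of $\pi_R$ at $R=\sqrt Cd_0$, and recall the constants of that paper:
\begin{align*}
\theta_1&:=\rho B_g^2+L_g\|\lambda^*\|,\\
a_3&:=2B_g^2(l^2+\theta_1^2+\rho^{-2})/\kappa+\kappa B_g^2\rho^2/4,\\
a_4&:=B_g^2(l^2/2+\theta_1^2+2),\quad a_5:=B_g^2+2/\rho^2,\\
b_1&:=2l^2+4\theta_1^2+2B_g^2,\quad b_2:=4B_g^2+2/\rho^2,\\
c_1&:=\alpha(\mu-a_3\delta)-\alpha^2(b_1/2+a_4\delta),\\
c_2&:=\alpha\kappa\delta/4-\alpha^2(b_2/2+a_5\delta),\\
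c_3&:=\alpha\Big(\frac{1-\pi^*}{2\rho}-\frac{\delta(\kappa+8B_g^2)}{2}\Big)-\alpha^2(b_2/2+a_5\delta).
\end{align*}
The first term of $b_1$ is $2l$ in the statement in \cite{ML} and $2l^2$ in its proof. Everything below holds with either reading.

\begin{theorem}\label{thm2}
Let Assumptions \ref{as1}--\ref{as3} hold, and let $\delta,\alpha>0$ satisfy
\begin{align}
\delta&<\min\Big\{\frac{\mu}{2a_3},\frac{1-\pi^*}{2\rho(\kappa+8B_g^2+L_g^2(1-\pi^*))},\frac1{B_g}\Big\},\label{mld}\\
\alpha&<\min\Big\{1,\rho,\frac{2\mu}{b_1+2a_4\delta},\frac{\kappa\delta}{2b_2+4a_5\delta},\nonumber\\
&\hspace{3.6cm}\frac{1-\pi^*}{2\rho(b_2+2a_5\delta)}\Big\}.\label{mla}
\end{align}
Unless $g$ is affine, suppose also that
\begin{align}
\delta L_g\sqrt Cd_0\leq1/5.\label{extra}
\end{align}
Then (\ref{rate}) holds for every $0<\gamma\leq\kappa\delta\alpha/4$, and in particular for every $0<\gamma\leq\min\{c_1,c_2,c_3\}$.
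\end{theorem}

\begin{remark}\label{rem2}
Theorem 1 of \cite{ML} is the last assertion without hypothesis (\ref{extra}), and Section \ref{sec4} disproves it. The gap is inequality (38) of \cite{ML}, which uses $\theta_1$ to bound the variation in $x$ of the penalty gradient at the multiplier $\lambda_k$. That bound requires $\|\lambda_k\|$ in place of $\|\lambda^*\|$. The direct repair would be to enlarge $\theta_1$ to $\theta_1+L_g\sqrt Cd_0$ throughout. The statement so repaired is also covered, as noted at the end of Section \ref{sec3c}.
\end{remark}

\subsection{Proof of Theorem \ref{thm1}}
At a point $(x,\lambda)$, write $u:=x-x^*$ and $v:=\lambda-\lambda^*$, and collect in $r\in\R^m$ the linearization errors
\begin{align*}
r_i:=g_i(x^*)-g_i(x)+\nabla g_i(x)^\top u\geq0.
\end{align*}

\begin{lemma}\label{lem3}
If $\lambda\geq0$ and $\|v\|\leq R$, then
\begin{subequations}
\begin{align}
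2(u^\top G-v^\top H)&\geq2\mu\|u\|^2+2p^\top r+\rho\|H\|^2\nonumber\\
&\quad+\frac{1-\pi_R}{\rho}\|v_{\I^c}\|^2,\label{Ea}\\
\|G-J^\top v\|^2&\leq3l^2\|u\|^2+6L_g\|\lambda\|\,p^\top r\nonumber\\
&\quad+3\rho^2B_g^2\|H\|^2,\label{Eb}\\
\kappa\|v\|^2&\leq2\|J^\top v\|^2+3B_g^2\|v_{\I^c}\|^2.\label{Ec}
\end{align}
\end{subequations}
\end{lemma}

{\em Proof.} (a) Convexity gives $Ju\leq g(x)+s$, so Assumption \ref{as2} and (\ref{kkt}) give $u^\top\nabla f(x)\geq\mu\|u\|^2-g(x)^\top\lambda^*$. Since $\nabla g_i(x)^\top u=r_i+s_i+g_i(x)$, it follows that
\begin{align*}
u^\top G\geq\mu\|u\|^2+p^\top r+p^\top s+(p-\lambda^*)^\top g(x).
\end{align*}
By Lemma \ref{lem1}, the last term is at least $(p-\lambda^*)^\top H=v^\top H+\rho\|H\|^2$. It therefore suffices to show that
\begin{align*}
\rho^2\|H\|^2+2\rho p^\top s\geq(1-\pi_R)\|v_{\I^c}\|^2.
\end{align*}
The indices in $\I$ contribute nonnegative terms on the left. For $i\in\I^c$ one has $v_i=\lambda_i\in[0,R]$, so $\lambda_i-\rho s_i\leq(1-\rho s_i/R)\lambda_i\leq\sqrt{\pi_R}\,\lambda_i$. Hence
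\begin{align*}
\rho^2H_i^2+2\rho p_is_i&=p_i^2-2p_i(\lambda_i-\rho s_i)+\lambda_i^2\\
&\geq(p_i-\sqrt{\pi_R}\,\lambda_i)^2+(1-\pi_R)v_i^2.
\end{align*}

(b) By (\ref{kkt}), the vector $G-J^\top v$ equals
\begin{align*}
\nabla f(x)-\nabla f(x^*)+\sum_{i=1}^m\big(p_i\nabla g_i(x)-\lambda_i\nabla g_i(x^*)\big).
\end{align*}
The $i$th summand can be written as
\begin{align*}
\min\{p_i,\lambda_i\}\big(\nabla g_i(x)-\nabla g_i(x^*)\big)+\rho H_i\nabla g_i(y_i),
\end{align*}
where $y_i=x$ if $p_i\geq\lambda_i$ and $y_i=x^*$ otherwise. By Lemma \ref{lem2} and $\min\{p_i,\lambda_i\}\leq\sqrt{p_i\lambda_i}$, its norm is at most $\sqrt{2L_{gi}\lambda_i}\sqrt{p_ir_i}+\rho B_{gi}|H_i|$. The Cauchy-Schwarz inequality then gives
\begin{align*}
\|G-J^\top v\|\leq l\|u\|+\sqrt{2L_g\|\lambda\|\,p^\top r}+\rho B_g\|H\|,
\end{align*}
and (\ref{Eb}) follows from $(a+b+c)^2\leq3(a^2+b^2+c^2)$.

(c) Since $J_{\I}^\top v_{\I}=J^\top v-J_{\I^c}^\top v_{\I^c}$, one has $\kappa\|v_{\I}\|^2\leq2\|J^\top v\|^2+2B_g^2\|v_{\I^c}\|^2$. Add $\kappa\|v_{\I^c}\|^2\leq B_g^2\|v_{\I^c}\|^2$. \done

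\medskip
{\em Proof of Theorem \ref{thm1}.} By (\ref{triv}) and (\ref{ca}),
\begin{align*}
\delta B_g\leq\frac{lB_g}{3l^2+B_g^2}<\frac13.
\end{align*}
Thus $C\leq2$, $\gamma<1$, and $V$ is at most twice the squared norm. Also $\alpha\leq\rho$ by (\ref{cc}).

Consider one step from a point with $\lambda\geq0$ and $\|v\|\leq R$. Expanding (\ref{V}) gives
\begin{align*}
\Delta&:=\big(V(u,v)-V(u-\alpha G,v+\alpha H)\big)/\alpha\\
&=2(u^\top G-v^\top H)+2\delta G^\top J^\top v\\
&\quad-2\delta H^\top Ju-\alpha V(-G,H).
\end{align*}
Here $2H^\top Ju\leq B_g^2\|u\|^2+\|H\|^2$, and $\alpha V(-G,H)\leq\delta(\|G\|^2+\|H\|^2)$ because $2\alpha\leq\delta$. Completing the square in $G$ yields
\begin{align*}
\Delta&\geq2(u^\top G-v^\top H)+\delta\|J^\top v\|^2\\
&\quad-\delta\big(\|G-J^\top v\|^2+B_g^2\|u\|^2+2\|H\|^2\big).
\end{align*}
By (\ref{Eb}), (\ref{ca})--(\ref{cc}) and $\|\lambda\|\leq\|\lambda^*\|+R$, the quantity subtracted in the second line is at most $\mu\|u\|^2+2p^\top r+\rho\|H\|^2$. Hence (\ref{Ea}) leaves
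\begin{align*}
\Delta\geq\mu\|u\|^2+\delta\|J^\top v\|^2+\frac{1-\pi_R}{\rho}\|v_{\I^c}\|^2.
\end{align*}
Now $\mu\geq\delta B_g^2\geq\delta\kappa$ by (\ref{ca}), and $(1-\pi_R)/\rho\geq2\delta B_g^2$ by (\ref{cd}). Therefore (\ref{Ec}) gives
\begin{align}
\Delta\geq\frac{\kappa\delta}{2}\big(\|u\|^2+\|v\|^2\big)\geq\frac{\kappa\delta}{4}V(u,v).\label{dec}
\end{align}

Finally, let $V_k:=V(x_k-x^*,\lambda_k-\lambda^*)$ and suppose that $V_k\leq(1-\gamma)^kV_0$, as is true for $k=0$. The definition of $C$ gives (\ref{rate}) at this $k$, so $\|\lambda_k-\lambda^*\|\leq\sqrt Cd_0\leq R$. Since $\lambda_k\geq0$ by Lemma \ref{lem1}, inequality (\ref{dec}) applies and gives $V_{k+1}\leq(1-\gamma)V_k$. This closes the induction. \done

\subsection{Proof of Theorem \ref{thm2}}\label{sec3c}
It suffices to check the hypotheses of Theorem \ref{thm1} with $R=\sqrt Cd_0$. Put $t:=(\theta_1^2+\rho^{-2})^{1/2}$. By (\ref{triv}), $a_3\geq2(l^2+t^2)$, so (\ref{mld}) gives
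\begin{align}
\delta<\frac{\mu}{4(l^2+t^2)}\leq\frac1{8t}.\label{small}
\end{align}
As $t^2\geq2\theta_1/\rho\geq2B_g^2$, this implies (\ref{ca}). It also implies $\delta\theta_1\leq1/8$ and $\delta/\rho\leq1/8$. Consequently $\delta(2/\rho+3\rho B_g^2)\leq5/8$, which gives (\ref{cc}). With (\ref{extra}), one gets $3\delta L_g(\|\lambda^*\|+R)\leq3/8+3/5<1$, which gives (\ref{cb}). If $g$ is affine, Theorem \ref{thm1} can be applied with $L_g=0$, and (\ref{cb}) is void.

The second bound in (\ref{mld}) implies (\ref{cd}), and (\ref{mla}) gives $\alpha<\kappa\delta/(2b_2)\leq\delta/8$. Thus (\ref{rate}) holds for $\gamma=\kappa\delta\alpha/4\geq c_2$, and hence for every smaller $\gamma$. \done

The argument is unchanged if $\theta_1$ is replaced by a larger number. For the enlarged value in Remark \ref{rem2}, the bound $\delta\theta_1\leq1/8$ already implies (\ref{extra}), so that version needs no additional hypothesis.

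\section{Example}\label{sec4}
This section shows that (\ref{extra}) cannot be omitted. A related failure of fixed stepsizes, for the non-augmented algorithm with quadratic constraints, is given in \cite[Example 3.6]{LPAL}. Here the constraint gradients must also be bounded.

Let $n=m=2$, $e:=(1,0)^\top$ and $M>0$, and take
\begin{align*}
f(x)&=\tfrac12\|x-2e\|^2,\\
g_1(x)&=\begin{cases}\tfrac12(\|x\|^2-1),&\|x\|\leq1,\\ \|x\|-1,&\|x\|>1,\end{cases}\\
g_2(x)&=g_1(x)-M.
\end{align*}
The problem is to project $2e$ onto the unit disk. The redundant constraint $g_2$ only serves to make $\I^c$ nonempty, so that $\pi^*$ is defined exactly as in \cite{ML}.

The function $g_1$ is convex, and its gradient is the projection onto the disk. Assumptions \ref{as1}--\ref{as3} hold with $x^*=e$, $\lambda^*=(1,0)^\top$, $\I=\{1\}$ and
\begin{align*}
\mu=l=\kappa=L_{gi}=B_{gi}=1.
\end{align*}
The parameter $M$ enters (\ref{mld}) and (\ref{mla}) only through $\pi^*$, and $\pi^*=0$ whenever $M\geq\sqrt Cd_0/\rho$.

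Fix any $\rho>0$ and any $\delta,\alpha$ that satisfy (\ref{mld}) and (\ref{mla}) with $\pi^*=0$. In particular, $\alpha<1$. Start from
\begin{align*}
x_0=\big(\alpha,\sqrt{1-\alpha^2}\big)^\top,\qquad\lambda_0=(2/\alpha-1,\,0)^\top,
\end{align*}
and then choose $M\geq\sqrt Cd_0/\rho$. Every hypothesis of \cite[Theorem 1]{ML} now holds. At a point with $\|x\|=1$ and $\lambda=\lambda_0$, however, one has $p=\lambda_0$. Hence $H=0$ and
\begin{align*}
x-\alpha G=x-\alpha\big(x-2e+(2/\alpha-1)x\big)=2\alpha e-x.
\end{align*}
It follows that, for all $k\geq0$,
\begin{align*}
x_k=\big(\alpha,(-1)^k\sqrt{1-\alpha^2}\big)^\top,\qquad\lambda_k=\lambda_0,
\end{align*}
so the iterates do not converge.

The cycle exists for every $M>0$ and $\alpha\in(0,1)$, and it has $d_0^2=2-2\alpha+(2/\alpha-2)^2<4/\alpha^2$. A stepsize $\alpha<1$ that works for all $d_0\leq h$ must therefore be smaller than $2/h$. Thus the order $1/h$ in Remark \ref{rem1} cannot be improved.

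The same problem shows that (\ref{extra}) has the right form. Fix $d_0>0$ and a $\delta$ satisfying (\ref{mld}) with $\pi^*=0$, and take $M\geq\sqrt Cd_0/\rho$. Start from $x_0=e$ and $\lambda_0=(1+d_0,0)^\top$. By Lemma \ref{lem1} and $g_1\geq-1/2$, the first multiplier falls by at most $\alpha/2$ per step. Hence $\|\lambda_k-\lambda^*\|\geq d_0/2$ for $k\leq d_0/\alpha$, and (\ref{rate}) forces
\begin{align*}
\gamma\lfloor d_0/\alpha\rfloor\leq\ln(4C).
\end{align*}
As $\alpha\to0$, the ratio $c_2/\alpha$ tends to $\delta/4$, while $c_1/\alpha$ and $c_3/\alpha$ have larger limits by (\ref{mld}). So (\ref{rate}) can hold with $\gamma=\min\{c_1,c_2,c_3\}$ for all small $\alpha$ only if $\delta d_0\leq4\ln(4C)$. Since $L_g=\sqrt2$, and $C\leq2$ by (\ref{small}), this requires $\delta L_g\sqrt Cd_0\leq8\ln8<17$. Theorem \ref{thm2} therefore becomes false if $1/5$ is replaced by $17$ in (\ref{extra}).

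\section{Conclusion}\label{sec5}
Semi-global linear convergence of Aug-PDG follows from three scalar estimates, once the dual gradient and the linearization error of the constraints are kept in the basic energy inequality. The argument recovers the prefactor and the rate stated by Meng and Li, under a stepsize condition that does not involve $\kappa$. For curved constraints their hypotheses must be supplemented by (\ref{extra}), which is sharp up to its numerical constant.

\begin{thebibliography}{9}
\bibitem{QL} G. Qu and N. Li, ``On the exponential stability of primal-dual gradient dynamics,'' \emph{IEEE Control Systems Letters}, vol. 3, no. 1, pp. 43--48, 2019.
\bibitem{TQL} Y. Tang, G. Qu, and N. Li, ``Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization,'' \emph{Systems \& Control Letters}, vol. 144, 104754, 2020.
\bibitem{ML} M. Meng and X. Li, ``Aug-PDG: Linear convergence of convex optimization with inequality constraints,'' arXiv:2011.08569, 2020.
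\bibitem{BNP} M. Bin, I. Notarnicola, and T. Parisini, ``Semiglobal exponential stability of the discrete-time Arrow-Hurwicz-Uzawa primal-dual algorithm for constrained optimization,'' \emph{Mathematical Programming}, 2024, doi:10.1007/s10107-023-02051-2.
\bibitem{LPAL} W. Li, L. Pavel, P. J. Antsaklis, and H. Lin, ``On the convergence of discrete-time primal-dual algorithm for distributed GNE seeking,'' arXiv:2611.34757, 2026.
\bibitem{LCXXS} K. Liu, M. Chen, S. Xiong, Y. Xia, and Z. Sun, ``Equilibrium bias and convergence in augmented primal-dual dynamics with sampled constraints,'' arXiv:2609.13925, 2026.
\bibitem{LH} K. Liu and J. Hu, ``Fischer-Burmeister-based multiplier dynamics in inequality-constrained optimization,'' arXiv:2611.02991, 2026.
\bibitem{Nes} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\end{thebibliography}

\end{document}
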